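# Beyond Double Robustness: The Optimal Correction for Misestimated Position-Bias in Unbiased Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual learning to rank (LTR) corrects clicks with estimates of position-bias and trust-bias. The doubly-robust (DR) estimator for this task tolerates a wrong logging policy or a wrong relevance model, but it does not tolerate wrong bias estimates. This paper determines how far that dependence can be removed.

Suppose the logging policy moves items by up to $w$ ranks. We construct an estimator from products of click residuals that is unbiased when any two of its three inputs are correct. If the bias and relevance estimates have uniform errors $\varepsilon_b$ and $\varepsilon_r$, its error from $N$ rankings is of order
$$N^{-1/2}+\varepsilon_b\,\varepsilon_r\max(\varepsilon_b,\varepsilon_r)^{w-1}.$$
We prove that no estimator has a better rate when bias may vary across queries. Thus adjacent swaps give double robustness to position-bias, and each further rank of movement gives exactly one more order. For known trust-bias we find the optimal order for every logging policy. When the policy is described by an item–rank graph, this order is one plus the minimum of the graph's Hall surplus and its item–rank connectivity.

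## 1 Introduction

Whether a user clicks an item depends on where it is displayed. Unbiased LTR removes this effect by reweighting clicks with per-rank bias parameters [1–3]. These parameters are hard to obtain. A system can record its own logging policy, but it cannot record what users examined, and examination varies with the query [4].

Oosterhuis [5] introduced DR estimation for position-bias. That estimator is unbiased if the bias parameters are correct and, per item, either the logging policy or the relevance model is correct. It therefore offers no guarantee when the bias parameters are wrong. That work suggests that the requirement cannot be avoided, because the quantity to be estimated itself depends on those parameters.

We show that it can be avoided with mild randomization, and we determine exactly how much robustness a logging policy provides. A relevance model can be used to check the bias estimates, just as the bias estimates are used to check the relevance model. Moreover, one ranking yields several independent click signals, and their products measure the errors that the first check leaves behind. Our contributions are the following.

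1. **Robustness to wrong bias parameters.** We give an estimator that is unbiased when any two of the logging policy, the bias parameters and the relevance model are correct. It also evaluates placements that are never logged (Theorem 1).
2. **The exact minimax rate.** Logging within a window of $w$ ranks gives bias of order $w+1$, and this is optimal jointly in both errors (Theorem 2). Inputs with error $N^{-1/(2w+2)}$ suffice for accuracy $N^{-1/2}$.
3. **What determines the order.** Every order above two requires independent clicks (Theorem 3). For known trust-bias we characterize the order for all logging policies (Theorems 4 and 5). With $n$ impressions per query the order is $nw+1$ (Theorem 6).

### 1.1 Structure of the Paper

Section 2 discusses related work, Section 3 defines the problem, and Section 4 recalls the existing DR estimator. Section 5 introduces our estimator and Section 6 states the optimality results. Section 7 concludes. The appendices contain all proofs.

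## 2 Related Work

Inverse-propensity-scoring for position-bias is due to Wang et al. [1] and Joachims et al. [2]. Vardasbi et al. [3] extended it to the trust-bias model of Agarwal et al. [6]. Bias parameters are estimated from items that appear at several ranks [2, 4], and Chen et al. [7] tie identifiability to the connectedness of a graph. Oosterhuis [8] studies the limits of estimators that average a function of individual clicks. Our higher-order estimators lie outside that class.

The item-position estimator of Li et al. [9] needs no bias parameters, but it requires every evaluated placement to be logged. Buchholz et al. [10] interpolate between it and the position-based estimator to reduce the effect of a wrong bias curve. Their unbiasedness result assumes a correct curve. Other DR estimators for rankings [11–13] add a reward model to importance weighting. To our knowledge, none of them is unbiased for unlogged placements under wrong position-bias.

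Outside LTR, Király and Theran [14] estimate entries of a rank-one matrix along paths. Dwivedi et al. [15] combine row and column neighbors in a factor model so that their errors multiply. This is the closest precedent for our first-order correction.

We use the structure-agnostic framework of Balakrishnan et al. [16], in which the DR product rate is optimal for average treatment effects [17]. Higher-order robustness was developed for partially linear models by Mackey et al. [18] and Jin et al. [19], and for likelihood models by Bonhomme et al. [20]. The last construction inverts a covariance matrix of generalized scores. In click models that matrix is singular already at first order, and we show that there is a finite highest order. Our lower bounds use the standard method of two moment-matched priors [21]. The new ingredients are the construction of those priors from the logging policy and the estimators that match them.

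## 3 Problem Definition

### 3.1 User Behavior Assumptions

A query $q$ stands for all observed context and is uniform on $[0,1]$. Our upper bounds hold for any query distribution. There are $K$ ranks and $L\ge K$ items, numbered in the order of a production ranker for $q$. This covers both full and top-$K$ rankings.

A *placement* $e=(d,k)$ puts item $d$ at rank $k$. A *matching* is a set of placements with distinct items and distinct ranks, and a *ranking* $y$ is a matching of size $K$. As in [5], the click probability is
$$P_{dk}=\alpha_kR_d+\beta_k,\qquad \alpha_k,\beta_k\ge0,\quad \alpha_k+\beta_k\le1,\quad R_d\in[0,1]. \tag{1}$$
The parameters $\theta=(\alpha,\beta,R)$ are measurable functions of $q$, which we often omit. Given $q$ and $y$, the clicks $c_e$, $e\in y$, are independent. Theorem 3 drops this assumption.

### 3.2 Definition of the LTR Goal

We consider metrics of the form
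$$\mathcal R_t=\mathbb E_q\Big[\sum_e t_e(q)P_e(q)\Big],\qquad \sum_e|t_e(q)|\le K, \tag{2}$$
with known weights $t$. The choice $t_{dk}=\pi(k\mid d,q)$ gives the click-through rate (CTR) of a policy $\pi$. Discounted cumulative gain also has this form when relevance is measured by the click probability at a reference rank.

The metric of [5] weights $R_d$ by $\alpha_k+\beta_k$ and equals CTR when $\beta=0$. For $\beta\neq0$ it is not determined by clicks, because replacing $(\alpha,R)$ by $(\alpha/\lambda,\lambda R)$ changes it while preserving (1). We therefore work with (2).

### 3.3 Historically Logged Click Data

We observe $N$ independent triples $(q_i,y_i,c_i)$ with $y_i\sim\pi_0(\cdot\mid q_i)$. The support of $\pi_0$ is the same for all queries. A matching $M$ is *loggable* if some ranking in the support contains it. Its propensity is $\rho_M=\Pr(M\subseteq y\mid q)$, and we assume $\rho_M\ge\rho>0$ for all loggable $M$.

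Count an item that is not displayed as having rank $K+1$, so that the production rank of $d$ is $h(d)=\min(d,K+1)$. The support of a **$w$-window policy** consists of the rankings in which every item $d$ has a rank within $w$ of $h(d)$. We assume $1\le w\le K-2$, so some placements are never logged.

We are also given parameter estimates $\hat\theta=(\hat\alpha,\hat\beta,\hat R)$, fitted on separate data by any method. For some $\gamma>0$ they satisfy
$$\hat\alpha_k\ge\gamma,\qquad \gamma\le\hat R_d\le1-\gamma,\qquad |\hat R_i-\hat R_j|\ge\gamma\quad(1\le i<j\le K). \tag{3}$$
The last condition lets us distinguish $\alpha_k$ from $\beta_k$. We write $\hat P$ for (1) under $\hat\theta$, so $\gamma^2\le\hat P_e\le1-\gamma^2$. The errors at a query are
$$b(q)=\max_k\max\big(|\alpha_k-\hat\alpha_k|,|\beta_k-\hat\beta_k|\big),\qquad r(q)=\max_d|R_d-\hat R_d|.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $K$, $L$, $\gamma$ and $\rho$.

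## 4 Background: Existing Doubly-Robust Estimation

The DR estimator of [5] estimates the relevance of item $d$ by averaging
$$\hat R_d+\frac{c_{dk}-\hat P_{dk}}{\bar\alpha_d}$$
over logged rankings. Here $k$ is the rank of $d$, and $\bar\alpha_d$ estimates the mean of $\hat\alpha_k$ under $\pi_0$. Even with a known logging policy and perfect relevance estimates, this has bias
$$\mathbb E_{k\sim\pi_0}\big[(\alpha_k-\hat\alpha_k)R_d+\beta_k-\hat\beta_k\big]\big/\bar\alpha_d .$$
Every residual is attributed to the item, so errors in the bias parameters enter at first order.

## 5 Method: Multi-Click Estimation

### 5.1 Expanding the Error of an Unlogged Placement

Let $\Delta_e=P_e-\hat P_e$ and $\Delta_M=\prod_{e\in M}\Delta_e$. For loggable $M$, independence of the clicks gives
$$\mathbb E\Big[\frac{\mathbb 1[M\subseteq y]}{\rho_M}\prod_{e\in M}(c_e-\hat P_e)\,\Big|\,q\Big]=\Delta_M. \tag{4}$$
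It therefore suffices to express the error of each placement through these products.

For example, a $1$-window policy never shows item 3 at rank 1. With $\lambda=\hat\alpha_1/\hat\alpha_2$ and $\xi=(\hat R_3-\hat R_2)/(\hat R_1-\hat R_2)$, the following holds up to products of two errors:
$$\Delta_{31}\approx\underbrace{\lambda\Delta_{32}}_{\text{reweighted residual}}+\underbrace{\xi(\Delta_{11}-\lambda\Delta_{12})+(1-\xi)(\Delta_{21}-\lambda\Delta_{22})}_{\text{error of the reweighting, measured on items 1 and 2}}.$$
A wider window lets us correct the neglected products in the same way, using items and ranks that they do not yet involve.

**Lemma 1.** *Consider a $w$-window policy and $1\le m\le w$. For each placement $e$ there are coefficients $a_{e,M}$ and $a'_{e,M}$, computed from $\hat\theta$ and of absolute value $\lesssim1$, such that*
$$\Delta_e=\sum_{\substack{M\text{ loggable}\\1\le|M|\le m}}a_{e,M}\Delta_M+\sum_{\substack{M\text{ a matching}\\|M|=m+1}}a'_{e,M}\Delta_M \tag{5}$$
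*as an identity of polynomials in $\theta$.*

Appendix A gives the recursion that computes the coefficients.

### 5.2 The Multi-Click Estimator

Given propensity estimates $\hat\rho_M>0$, the *multi-click estimator* of degree $m$ is
$$\widehat{\mathcal R}^{(m)}_t=\frac1N\sum_{i=1}^N\sum_e t_e\bigg(\hat P_e+\sum_{\substack{M\subseteq y_i\\1\le|M|\le m}}\frac{a_{e,M}}{\hat\rho_M}\prod_{f\in M}(c_{i,f}-\hat P_f)\bigg), \tag{6}$$
where the $i$th summand is evaluated at $q_i$. The first term is the direct method. For $m=1$ the correction is linear in the clicks and needs only the probabilities $\pi_0(k\mid d,q)$.

### 5.3 Theoretical Properties of the Multi-Click Estimator

**Theorem 1.** *Under a $w$-window policy and for $1\le m\le w$, the bias of (6) is*
$$\mathbb E_q\Big[B(q)+\sum_{e,M}t_e\,a_{e,M}\Big(\frac{\rho_M}{\hat\rho_M}-1\Big)\Delta_M\Big],\qquad\text{where}\quad |B|\lesssim\min(b,r)\max(b,r)^m. \tag{7}$$
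*Moreover, $B(q)=0$ if at most $m$ ranks and items in total have wrong parameters at $q$.*

In particular, the estimator is unbiased in each of three cases:
$$\underbrace{(\hat\alpha,\hat\beta,\hat\rho)=(\alpha,\beta,\rho)\quad\text{or}\quad(\hat\alpha,\hat\beta,\hat R)=(\alpha,\beta,R)}_{\text{as for existing DR estimation}}\quad\text{or}\quad\underbrace{(\hat R,\hat\rho)=(R,\rho)}_{\text{wrong bias parameters allowed}}.$$
With correct propensities, it also corrects arbitrarily large errors on any $m$ ranks or items without knowing which they are. These statements apply unchanged to the single-query setting of [5].

## 6 Results

From here on, the logging policy is known. For $p\in[1,\infty]$ and $\varepsilon_b,\varepsilon_r\in[0,1]$, let $\Theta$ contain all parameters with $\|b\|_p\le\varepsilon_b$ and $\|r\|_p\le\varepsilon_r$, where the norms are taken over queries. The minimax error is
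$$\mathfrak M=\sup_t\ \inf_{\widehat{\mathcal R}}\ \sup_{\theta\in\Theta}\ \Big(\mathbb E_\theta\big(\widehat{\mathcal R}-\mathcal R_t\big)^2\Big)^{1/2}.$$
The infimum ranges over all functions of the data, $\hat\theta$ and $\pi_0$. Let $\varepsilon_-$ and $\varepsilon_+$ be the smaller and larger of $\varepsilon_b$ and $\varepsilon_r$. We assume $\varepsilon_+\ge N^{-1/2}$, since otherwise the direct method already has error $\lesssim N^{-1/2}$.

### 6.1 The Optimal Rate under Window Logging

**Theorem 2.** *For every $w$-window policy and every $\hat\theta$ satisfying (3),*
$$\mathfrak M\asymp N^{-1/2}+\varepsilon_-\,\varepsilon_+^{\min(w,\,p-1)}.$$
*The multi-click estimator of degree $w$ attains this rate. The lower bound already holds for the CTR of the ranking $y^*$ obtained from the production ranking by exchanging items $1$ and $K$.*

For $p\ge w+1$ this is the rate in the abstract. For $w=1$ and $p\ge2$ it is the familiar product $\varepsilon_b\varepsilon_r$. The product is also optimal for every $w$ when $p=2$, because mean squared errors allow large mistakes on a few queries.

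The same error term governs learning.

**Corollary 1.** *Let $\Pi$ be a finite class of at least two policies, and let $s=\min(w,p-1)$. Maximizing the degree-$w$ estimate of CTR over $\Pi$ has expected regret $\lesssim\sqrt{\log|\Pi|/N}+\varepsilon_-\varepsilon_+^s$. If $\hat\theta$ does not depend on $q$, there is a class of two policies for which every selection rule has worst-case expected regret $\gtrsim\varepsilon_-\varepsilon_+^s$, for every $N$.*

These lower bounds let the true bias vary with the query. If it does not, pooling across queries may do better. Even for a single query, however, every estimator that averages a function of individual impressions has worst-case bias $\gtrsim\varepsilon_-\varepsilon_+^w$ (Appendix B).

### 6.2 The Role of Independent Clicks

**Theorem 3.** *Suppose the clicks in a ranking may have any joint distribution with marginals (1). Then for every $w$-window policy,*
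$$\mathfrak M\asymp N^{-1/2}+\varepsilon_-\,\varepsilon_+^{\min(1,\,p-1)},$$
*and the estimator of degree one attains this rate.*

Double robustness thus needs only the marginal click model, while no higher order is possible from that model alone.

### 6.3 Arbitrary Logging Policies

In this subsection trust-bias is known, so $\Theta$ is restricted to $\beta=\hat\beta$. This includes the standard position-based model $\beta=0$.

Let $V$ be the disjoint union of the items and the ranks. For a matching $M$, let $x(M)\in\{0,1\}^V$ indicate the items and ranks that it touches, and write $x(e)=x(\{e\})$. A *certificate* is a real polynomial that vanishes at $x(M)$ for every loggable $M$, including $M=\emptyset$, but is nonzero at $x(e)$ for some placement $e$.

If every placement is loggable, the item-position estimator [9] is unbiased. Otherwise a certificate exists, for instance the indicator of an unloggable $x(e)$. We write $m^*+1$ for the smallest degree of a certificate.

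**Theorem 4.** *Let trust-bias be known, $p=\infty$ and $\varepsilon_b=\varepsilon_r=\varepsilon$. For every logging policy with an unloggable placement,*
$$\mathfrak M\asymp N^{-1/2}+\varepsilon^{m^*+1}.$$

Exploration is often specified by listing the ranks at which each item may appear. This defines a bipartite *eligibility graph* $G$ on $V$. Assume that $G$ contains a ranking and is not complete bipartite. For a set $X$ of ranks, let $\mathcal N(X)$ be its set of neighboring items. Define:

- the *Hall surplus* $\sigma$, the minimum of $|\mathcal N(X)|-|X|$ over nonempty $X$ for which $\mathcal N(X)$ omits some item;
- the *item–rank connectivity* $\kappa$, the smallest number of other vertices whose deletion disconnects some item from some non-adjacent rank.

**Theorem 5.** *If the support of $\pi_0$ consists of all rankings contained in $G$, then $m^*=\min(\sigma,\kappa)$.*

Robustness is therefore set by the narrowest part of the logging policy. For example, shuffling within disjoint blocks of ranks has $\kappa=0$. It leaves a first-order error however large the blocks are, whereas adjacent swaps remove that error.

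### 6.4 Repeated Queries

We return to unknown trust-bias.

**Theorem 6.** *Suppose each of the $N$ queries receives $n$ conditionally independent impressions from a $w$-window policy. For $p=\infty$ and $\varepsilon_b=\varepsilon_r=\varepsilon$,*
$$\mathfrak M\asymp N^{-1/2}+\varepsilon^{nw+1},$$
*where the constants may also depend on $n$.*

## 7 Conclusion

Unbiased evaluation of rankings does not require accurate bias parameters. Once adjacent swaps are logged, a correct relevance model can take their place. When both models are imperfect, the logging policy determines an exact order of robustness, which can exceed that of DR estimation.

Our results concern rates. The constants are not optimized and may grow quickly with $K$, $1/\gamma$ and $1/\rho$, and we have run no experiments. Higher-order corrections generally cost variance [22], so a degree below $w$ may be preferable on small logs. We also leave open a counterpart of Theorem 5 for unknown trust-bias on graphs other than windows.

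# Appendices

## A Bias of the Multi-Click Estimator

The *distance* of a placement $(d,k)$ is $|h(d)-k|$. A placement is *short* if its distance is at most $w$, and *long* otherwise.

**Lemma A.1.** *Under a $w$-window policy, every matching $M$ of at most $w$ short placements is loggable.*

*Proof.* For $j=1,\dots,K-|M|$, put the $j$th unused item at the $j$th unused rank. Both indices lie in $[j,j+w]$, so these placements are short. An item that remains undisplayed has $d\ge K+1-|M|\ge K+1-w$, so it also moves by at most $w$. ∎

**Proof of Lemma 1.** We show that $\Delta_M$ has an expansion like the right side of (5) for every matching with $1\le|M|\le m+1$. We use downward induction on $|M|$ and, for fixed size, induction on the total distance of $M$.

There is nothing to prove if $|M|=m+1$. By Lemma A.1, the same is true if $|M|\le m$ and all placements are short. Otherwise let $(d,k)\in M$ be long, and put $M'=M\setminus\{(d,k)\}$, so that $|M'|\le w-1$. Define a set $I$ of items and a set $J$ of ranks by
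$$(I,J)=\begin{cases}(\{k,\dots,k+w\},\ \{k+1,\dots,k+w\})&\text{if }h(d)>k+w,\\ (\{k-w,\dots,k\},\ \{k-w,\dots,k-1\})&\text{if }h(d)<k-w.\end{cases}$$
All these indices lie in $\{1,\dots,K\}$, with $d\notin I$ and $k\notin J$. Every placement in $(I\cup\{d\})\times(J\cup\{k\})$ other than $(d,k)$ has a smaller distance than $(d,k)$. Since $|I|=w+1$ and $|J|=w$, we can choose distinct $i,j\in I$ and a rank $l\in J$ that $M'$ does not touch.

For vectors $F,H$ indexed by the items $d,i,j$, let
$$[F,H]=\det(F,H,\mathbf 1)=F_d(H_i-H_j)+F_i(H_j-H_d)+F_j(H_d-H_i).$$
The columns $P_{\cdot k}$ and $P_{\cdot l}$ lie in the span of $R$ and $\mathbf 1$, so $[P_{\cdot k},P_{\cdot l}]=0$. The same holds for $\hat P$. Substituting $P=\hat P+\Delta$ gives
$$\hat\alpha_l[\Delta_{\cdot k},\hat R]-\hat\alpha_k[\Delta_{\cdot l},\hat R]+[\Delta_{\cdot k},\Delta_{\cdot l}]=0. \tag{8}$$
In the first term, $\Delta_{dk}$ has coefficient $\hat\alpha_l(\hat R_i-\hat R_j)$, whose absolute value is at least $\gamma^2$. Solve (8) for this occurrence of $\Delta_{dk}$ and multiply by $\Delta_{M'}$.

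Because $M'$ avoids the items $d,i,j$ and the ranks $k,l$, every resulting product belongs to a matching. The five other linear terms give matchings of size $|M|$ with smaller total distance. The six quadratic terms give matchings of size $|M|+1$. The induction hypothesis applies to all of them. The recursion has bounded depth, and each step has coefficients of absolute value at most $\gamma^{-2}$. ∎

**Proof of Theorem 1.** By (4), the bias has the form (7) with
$$B=\sum_e t_e\Big(\sum_{|M|\le m}a_{e,M}\Delta_M-\Delta_e\Big)=-\sum_e t_e\sum_{|M|=m+1}a'_{e,M}\Delta_M. \tag{9}$$
View $B$ as a polynomial in the errors $(\delta\alpha,\delta\beta,\delta R)=\theta-\hat\theta$, using
$$\Delta_{dk}=\hat R_d\,\delta\alpha_k+\delta\beta_k+\hat\alpha_k\,\delta R_d+\delta\alpha_k\,\delta R_d .$$
By the second expression in (9), every monomial of $B$ has at least $m+1$ factors, and these belong to distinct ranks and items. This proves the last claim of the theorem.

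By the first expression, every monomial has at most $m$ bias factors and at most $m$ relevance factors. Hence it has at least one factor of each kind. Since $b,r\le1$, it is at most $\min(b,r)\max(b,r)^m$ in absolute value. The number of monomials and their coefficients are bounded. ∎

## B Minimax Error under Window Logging

We write $x=(u,v)$, where $u_d$ are the item coordinates and $v_k$ are the rank coordinates. For $U\subseteq V$, let $x^U=\prod_{j\in U}x_j$, and let $z^x=\prod_{j\in V}z_j^{x_j}$.

For $z\in[0,1]^V$, let $\theta^z$ be obtained from $\hat\theta$ by multiplying each $\hat\alpha_k$ and each $\hat R_d$ by its coordinate of $z$, keeping $\beta=\hat\beta$. This is a valid parameter, and under it
$$P_e=\hat\alpha_k\hat R_d\,z^{x(e)}+\hat\beta_k,\qquad e=(d,k). \tag{10}$$
Consequently, the probability of any click vector on a ranking $y$ is a linear combination of the monomials $z^{x(M)}$ with $M\subseteq y$.

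**Lemma B.1.** *Let $\nu_+,\nu_-$ be finitely supported distributions of $z$, and let $\Gamma>0$. Suppose that for every query:*

1. *the distribution of the observations, averaged over $z$, is the same under $\nu_+$ and $\nu_-$;*
2. *the mean of $\sum_e t_eP_e$ is larger under $\nu_+$ by at least $\Gamma$.*

*Then for every $\mu\in(0,1]$, every estimator has root mean squared error at least $\mu\Gamma/3$ at some $\theta$. This $\theta$ equals $\hat\theta$ for $q>\mu$, and equals $\theta^{z(q)}$ for $q\le\mu$, with $z(q)$ in the support of $\nu_+$ or $\nu_-$.*

*Proof.* Split $[0,\mu]$ into $T$ equal cells. Draw one $z$ per cell independently, either all from $\nu_+$ or all from $\nu_-$. With probability at least $1-N^2/T$, no two logged queries share a cell. Given such queries, the data have the same distribution under both hypotheses. So the total variation distance is at most $N^2/T$.

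The two prior means of $\mathcal R_t$ differ by at least $\mu\Gamma$, and the prior variances are at most $K^2/T$. Under one of the hypotheses, the estimator lies on the wrong side of the midpoint of the means with probability at least $(1-N^2/T)/2$. By Chebyshev's inequality, its mean squared error under that hypothesis is at least $\mu^2\Gamma^2/8-o(1)$ as $T\to\infty$. ∎

**Lemma B.2.** *Let $\varphi(x)=\sum_U\varphi_Ux^U$ be a nonzero multilinear polynomial with $\varphi(0)=0$. Let $\tau\in(0,1]^V$ and $\tau_*=\min\{\tau^U:\varphi_U\ne0\}$. There are distributions $\nu_\pm$ on $\prod_j\{1,1-\tau_j\}$ and a number $\eta\ge\tau_*/\sum_U2^{|U|}|\varphi_U|$ such that*
$$\mathbb E_{\nu_+}z^x-\mathbb E_{\nu_-}z^x=\eta\,\varphi(x)\qquad\text{for all }x\in\{0,1\}^V.$$

*Proof.* For $W\subseteq V$, let $z(W)$ equal $1-\tau_j$ on $W$ and $1$ elsewhere. Give this point the weight $\lambda_W=(-1)^{|W|}\sum_{U\supseteq W}\varphi_U/\tau^U$. Then
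$$\sum_W\lambda_W\,z(W)^x=\sum_U\frac{\varphi_U}{\tau^U}\prod_{j\in U}\big(1-(1-\tau_j)^{x_j}\big)=\varphi(x).$$
Taking $x=0$ shows that the positive and negative parts of $\lambda$ have the same mass $S$. We have $0<S\le\sum_U2^{|U|}|\varphi_U|/\tau_*$. Normalize the two parts and put $\eta=1/S$. ∎

If $\varphi$ is a certificate, the observation after (10) shows that these priors satisfy condition 1 of Lemma B.1.

**Proof of Theorem 2.** Let $s=\min(w,p-1)$.

*Upper bound.* The summands of (6) are independent and bounded, so the variance is $\lesssim1/N$. By Theorem 1 and Hölder's inequality, the absolute bias is
$$\lesssim\mathbb E_q\big[\min(b,r)\max(b,r)^s\big]\le\|\min(b,r)\|_{s+1}\,\|\max(b,r)\|_{s+1}^s\le\varepsilon_-(2\varepsilon_+)^s .$$

*Lower bound, sampling term.* Multiply all $\hat\alpha_k$ if $\varepsilon_b=\varepsilon_+$, and otherwise all $\hat R_d$, by $1-\delta$, where $\delta=\gamma^2/(2\sqrt{KN})\le\varepsilon_+$. The CTR of $y^*$ changes by at least $\gamma^2\delta$. The Kullback–Leibler divergence from the data distribution under $\hat\theta$ is at most $NK\delta^2/\gamma^4=1/4$. Le Cam's two-point bound [21] gives $\mathfrak M\gtrsim N^{-1/2}$.

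*Lower bound, bias term.* Assume $\varepsilon_->0$, and define
$$g=\begin{cases}u_1+\dots+u_{w+1}-v_1&\text{if }\varepsilon_b\le\varepsilon_r,\\ v_1+\dots+v_{w+1}-u_1&\text{otherwise,}\end{cases}\qquad\varphi=\prod_{j=0}^w(j-g). \tag{11}$$
A logged ranking has one of the items $1,\dots,w+1$ at rank 1, and has item 1 at one of the ranks $1,\dots,w+1$. On its submatchings, the negative term of $g$ therefore cancels one positive term. Hence $g\in\{0,\dots,w\}$ and $\varphi=0$ on every loggable matching.

On single placements $g\in\{-1,0,1\}$, so $\varphi\ge0$. In each case $y^*$ contains a placement with $g=-1$, namely $(K,1)$ or $(1,K)$. There $\varphi=(w+1)!$.

Reduce $\varphi$ to a multilinear polynomial using $x_j^2=x_j$. Apply Lemma B.2 with $\tau=\tau_b$ on ranks and $\tau=\tau_r$ on items, where
$$(\mu,\tau_b,\tau_r)=\begin{cases}(1,\ \varepsilon_b,\ \varepsilon_r)&\text{if }p\ge w+1,\\ (\varepsilon_+^p,\ \varepsilon_b/\varepsilon_+,\ \varepsilon_r/\varepsilon_+)&\text{if }p<w+1.\end{cases} \tag{12}$$
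All parameters constructed in Lemma B.1 then lie in $\Theta$. Each monomial of $\varphi$ has at most $w+1$ variables, and at most one of them is of the kind with the smaller error. Thus $\tau_*\ge\min(\tau_b,\tau_r)\max(\tau_b,\tau_r)^w$.

By (10), condition 2 of Lemma B.1 holds for $y^*$ with $\Gamma=\gamma^2\eta\gtrsim\tau_*$. In both cases of (12), $\mu\tau_*\ge\varepsilon_-\varepsilon_+^s$. ∎

For a single query, an average of per-impression terms has the same mean under the two priors, while the mean CTR differs by at least $\Gamma$. Its absolute bias is therefore at least $\Gamma/2$ at some $\theta^z$. Taking $p=\infty$ proves the claim at the end of Section 6.1.

**Proof of Corollary 1.** The regret is at most twice the largest estimation error over $\Pi$. The bias bound above is uniform in $t$, and Hoeffding's inequality controls the maximum of the centered errors.

For the lower bound, use the priors from (11) and (12), and split $[0,\mu]$ into halves $A$ and $A'$. One policy shows $y^*$ on $A$, the other shows $y^*$ on $A'$, and both show the production ranking elsewhere. In the cell construction of Lemma B.1, let one hypothesis use $\nu_+$ on $A$ and $\nu_-$ on $A'$, and let the other do the reverse.

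The production ranking is loggable, so it has the same mean CTR under both priors. Since $\hat\theta$ is constant, the mean CTR difference between the two policies has opposite signs under the two hypotheses, with absolute value at least $\mu\Gamma/2$. As $T\to\infty$, this difference concentrates and the hypotheses become indistinguishable. Every rule thus has worst-case expected regret at least $\mu\Gamma/4$. ∎

**Proof of Theorem 3.** For $|M|=1$, equation (4) does not use independence. The upper bound follows as before with $m=1$. The lower bound $N^{-1/2}$ is inherited from Theorem 2.

For the remaining term, let $\hat Q(c\mid y)$ be the distribution of independent clicks under $\hat\theta$. Let the clicks under $\theta^z$ follow
$$Q_z(c\mid y)=\hat Q(c\mid y)\Big(1+\sum_{e\in y}\Delta_e\,\frac{c_e-\hat P_e}{\hat P_e(1-\hat P_e)}\Big).$$
If all $|\Delta_e|\le\gamma^2/K$, this is a probability distribution with marginals $P_e$. To ensure that, use (12) with $w$ replaced by $1$, and multiply $\tau_b$ and $\tau_r$ by $\gamma^2/(2K)$.

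Now $Q_z$ is a linear combination of $1$ and the monomials $z^{x(e)}$ with $e\in y$. The polynomial $\varphi=u_Kv_1$ vanishes at $0$ and at every placement except $(K,1)$, which is long and belongs to $y^*$. Lemmas B.2 and B.1 give $\mathfrak M\gtrsim\mu\tau_b\tau_r\gtrsim\varepsilon_-\varepsilon_+^{\min(1,p-1)}$. ∎

## C Minimax Error under Arbitrary Logging

**Proof of Theorem 4.** For the lower bound, take a multilinear certificate $\varphi$ of degree $m^*+1$, normalized so that $\varphi(x(e))=1$ for some $e$. Apply Lemmas B.2 and B.1 with $\tau\equiv\varepsilon$, $\mu=1$ and the metric $\mathbb E_q[P_e]$. This gives $\mathfrak M\gtrsim\varepsilon^{m^*+1}$. The sampling term follows as in Theorem 2.

For the upper bound, fix $e=(d,k)$. Every polynomial of degree at most $m^*$ that vanishes at all loggable $x(M)$ also vanishes at $x(e)$. By linear duality, there are numbers $a_M$ such that
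$$x(e)^U=\sum_{M\text{ loggable}}a_M\,x(M)^U\qquad\text{whenever }|U|\le m^*.$$
Let $z$ have coordinates $\alpha_l/\hat\alpha_l$ and $R_i/\hat R_i$, so that $|z_j-1|\le\varepsilon/\gamma$. For binary $x$ we have $z^x=\sum_Ux^U(z-1)^U$. It follows that
$$\Big|z^{x(e)}-\sum_Ma_Mz^{x(M)}\Big|\lesssim\varepsilon^{m^*+1}.$$
Therefore the bounded statistic
$$\beta_k+\hat\alpha_k\hat R_d\sum_{M\subseteq y}\frac{a_M}{\rho_M}\prod_{(i,l)\in M}\frac{c_{il}-\beta_l}{\hat\alpha_l\hat R_i}$$
estimates $P_e$ with conditional bias $\lesssim\varepsilon^{m^*+1}$. Weight these statistics by $t_e$ and average over the data. The constants are uniform over policies because there are finitely many supports for given $K$ and $L$. ∎

We use two classical theorems [23]. By *Hall's theorem*, a bipartite graph has a matching that covers all ranks if and only if $|\mathcal N(X)|\ge|X|$ for every set $X$ of ranks. By *Menger's theorem*, two non-adjacent vertices that cannot be disconnected by deleting fewer than $m$ other vertices are joined by $m$ internally disjoint paths.

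**Proof of Theorem 5.**

*Step 1: $m^*\le\sigma$.* Let $X$ attain $\sigma$, and put $g=\sum_{d\in\mathcal N(X)}u_d-\sum_{k\in X}v_k$. In a logged ranking, the ranks of $X$ hold $|X|$ items of $\mathcal N(X)$. Their terms cancel on every submatching, so $g\in\{0,\dots,\sigma\}$ there. A placement with $k\in X$ and $d\notin\mathcal N(X)$ has $g=-1$. Hence $\prod_{j=0}^\sigma(j-g)$ is a certificate.

*Step 2: $m^*\le\kappa$.* Let $C$ be a set of $\kappa$ vertices that disconnects item $d$ from rank $k$, and let $A$ be the component of $k$ in $G-C$. Consider
$$\Big(\sum_{\text{ranks }l\in A}v_l-\sum_{\text{items }i\in A}u_i\Big)\prod_{j\in C}(1-x_j).$$
If a matching in $G$ touches $C$, the product vanishes. Otherwise each of its placements has both ends or neither end in $A$, and the first factor vanishes. At $(d,k)$ the value is $1$. So this is a certificate of degree $\kappa+1$.

For the converse, put $m=\min(\sigma,\kappa)$. Let $\varphi$ have degree at most $m$ and vanish on all loggable matchings. We show that it vanishes on all placements.

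*Step 3: every matching $M$ in $G$ with $|M|\le m$ is loggable.* Let $X$ be a nonempty set of ranks that $M$ does not use. If $\mathcal N(X)$ omits an item, then $X$ has at least $|X|+\sigma-|M|\ge|X|$ unused neighbors. Otherwise it has $L-|M|\ge|X|$ of them. By Hall's theorem, $M$ extends to a ranking in $G$.

*Step 4: $\varphi$ vanishes on every matching $M$ in $G$.* The function $\zeta\mapsto\varphi\big(\sum_{f\in M}\zeta_f\,x(f)\big)$ on $\{0,1\}^M$ is a multilinear polynomial of degree at most $m$. Each coefficient is an alternating sum of its values at points with at most $m$ ones. These values are zero by Step 3.

*Step 5: $\varphi$ vanishes on every placement $e=(d,k)$ outside $G$.* By Menger's theorem, there are $m$ paths from $d$ to $k$ with disjoint interiors $I_1,\dots,I_m$. Since $G$ is bipartite, each path has a perfect matching, and so does its interior. Define
$$\psi(\zeta_0,\dots,\zeta_m)=\varphi\Big(\zeta_0\,x(e)+\sum_{j=1}^m\zeta_j\mathbf 1_{I_j}\Big),\qquad\zeta\in\{0,1\}^{m+1}.$$
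If $\zeta_0=0$, the argument is $x(M)$ for a matching $M$ in $G$, obtained by matching each selected interior. The same is true if $\zeta_0=\zeta_j=1$ for some $j\ge1$: match the whole $j$th path and the other selected interiors. By Step 4, $\psi$ vanishes everywhere except possibly at $(1,0,\dots,0)$.

A polynomial of degree at most $m$ has alternating sum zero over an $(m+1)$-dimensional cube. Hence $\varphi(x(e))=\psi(1,0,\dots,0)=0$. No certificate has degree at most $m$, so $m^*\ge m$. ∎

## D Minimax Error with Repeated Queries

**Proof of Theorem 6.**

*Upper bound.* Repeat the proof of Lemma 1 with $m=nw$, replacing matchings by multisets of placements that touch each item and rank at most $n$ times. Since $|M'|\le nw-1$, fewer than $w$ items and fewer than $w$ ranks are touched $n$ times by $M'$. Choose $i,j\in I$ and $l\in J$ among the others. Every multiset produced by (8) then again touches each vertex at most $n$ times. This expresses $\Delta_e$ through multisets of at most $nw$ short placements, with a remainder $\lesssim\varepsilon^{nw+1}$.

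By König's edge-coloring theorem [23], a bipartite multigraph of maximum degree at most $n$ splits into $n$ matchings. If two of them differ in size by at least two, exchanging their edges along a suitable alternating path reduces the difference. So each of our multisets splits into $n$ matchings of size at most $w$, which are loggable by Lemma A.1. Apply (4) to the $j$th matching in the $j$th impression and multiply the results. By independence, this gives a bounded unbiased estimate of the required product.

*Lower bound.* Take $g$ from the first case of (11), and let $\varphi=\prod_{j=0}^{nw}(j-g)$. It vanishes at every sum of $n$ loggable vectors $x(M)$. It is nonnegative on single placements and positive at $(K,1)$.

Expand $\varphi$ in products of falling factorials of the coordinates of $x$. Replace each product by the corresponding partial derivative at $z=\mathbf 1$. This gives a linear functional $\Lambda$, involving derivatives of order at most $nw+1$, with $\Lambda(z^x)=\varphi(x)$.

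On polynomials of degree at most $n$ in each variable, Lagrange interpolation on the grid $\{1-\varepsilon j/n:0\le j\le n\}^V$ represents $\Lambda$ as a signed measure of total variation $\lesssim\varepsilon^{-(nw+1)}$. Its total mass is $\varphi(0)=0$. Let $\nu_\pm$ be its normalized positive and negative parts.

The likelihood of $n$ impressions is a linear combination of monomials $z^{x(M_1)+\dots+x(M_n)}$ with loggable $M_j$, and $\Lambda$ annihilates all of them. Lemma B.1 therefore applies to the CTR of $y^*$ with $\mu=1$ and $\Gamma\gtrsim\varepsilon^{nw+1}$. The sampling term follows as in Theorem 2, with $nN$ in place of $N$. ∎

## References

[1] X. Wang, M. Bendersky, D. Metzler, M. Najork. Learning to Rank with Selection Bias in Personal Search. SIGIR, 2016.

[2] T. Joachims, A. Swaminathan, T. Schnabel. Unbiased Learning-to-Rank with Biased Feedback. WSDM, 2017.

[3] A. Vardasbi, H. Oosterhuis, M. de Rijke. When Inverse Propensity Scoring does not Work: Affine Corrections for Unbiased Learning to Rank. CIKM, 2020.

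[4] Z. Fang, A. Agarwal, T. Joachims. Intervention Harvesting for Context-Dependent Examination-Bias Estimation. SIGIR, 2019.

[5] H. Oosterhuis. Doubly-Robust Estimation for Correcting Position-Bias in Click Feedback for Unbiased Learning to Rank. ACM TOIS, 2023. arXiv:2203.17118.

[6] A. Agarwal, X. Wang, C. Li, M. Bendersky, M. Najork. Addressing Trust Bias for Unbiased Learning-to-Rank. WWW, 2019.

[7] M. Chen, C. Liu, Z. Liu, Z. Li, J. Sun. Identifiability Matters: Revealing the Hidden Recoverable Condition in Unbiased Learning to Rank. ICML, 2024.

[8] H. Oosterhuis. Reaching the End of Unbiasedness: Uncovering Implicit Limitations of Click-Based Learning to Rank. ICTIR, 2022.

[9] S. Li, Y. Abbasi-Yadkori, B. Kveton, S. Muthukrishnan, V. Vinay, Z. Wen. Offline Evaluation of Ranking Policies with Click Models. KDD, 2018.

[10] A. Buchholz, B. London, G. Di Benedetto, T. Joachims. Off-Policy Evaluation for Learning-to-Rank via Interpolating the Item-Position Model and the Position-Based Model. arXiv:2210.09512.

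[11] H. Kiyohara, Y. Saito, T. Matsuhiro, Y. Narita, N. Shimizu, Y. Yamamoto. Doubly Robust Off-Policy Evaluation for Ranking Policies under the Cascade Behavior Model. WSDM, 2022.

[12] K. Tanaka et al. Off-Policy Evaluation for Ranking Policies under Deterministic Logging Policies. arXiv:2603.21485.

[13] K. Iguchi, R. Kishimoto. Adaptive Doubly Robust Off-Policy Evaluation for Ranking Policies under Diverse User Behavior. arXiv:2608.29600.

[14] F. J. Király, L. Theran. Obtaining Error-Minimizing Estimates and Universal Entry-Wise Error Bounds for Low-Rank Matrix Completion. arXiv:1302.5337.

[15] R. Dwivedi et al. Doubly Robust Nearest Neighbors in Factor Models. arXiv:2211.14297.

[16] S. Balakrishnan, E. H. Kennedy, L. Wasserman. The Fundamental Limits of Structure-Agnostic Functional Estimation. arXiv:2305.04116.

[17] J. Jin, V. Syrgkanis. Structure-Agnostic Optimality of Doubly Robust Learning for Treatment Effect Estimation. arXiv:2402.14264.

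[18] L. Mackey, V. Syrgkanis, I. Zadik. Orthogonal Machine Learning: Power and Limitations. ICML, 2018.

[19] J. Jin, L. Mackey, V. Syrgkanis. It's Hard to Be Normal: The Impact of Noise on Structure-Agnostic Estimation. NeurIPS, 2025.

[20] S. Bonhomme, K. Jochmans, M. Weidner. A Neyman-Orthogonalization Approach to the Incidental Parameter Problem in Likelihood Models. arXiv:2412.10304.

[21] A. B. Tsybakov. *Introduction to Nonparametric Estimation*, Chapter 2. Springer, 2009.

[22] J. C. Escanciano, J. R. Terschuur. The Statistical Cost of Second-Order Orthogonality. arXiv:2611.25702.

[23] L. Lovász, M. D. Plummer. *Matching Theory*. North-Holland, 1986.
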